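# The Approximability of Dataflow Optimization for Unordered Goals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two unordered goals can have many most specific generalizations, obtained by pairing their atoms one-to-one in different ways. Dataflow optimization asks for one with the fewest variables, and Yernaux and Vanhoof proved it NP-hard. We study its approximability on flat goals (all arguments are variables) with $n$ atoms, $v$ variables and any number of predicates of arity at most $r$. An arbitrary maximum pairing is within a factor $v$ of the optimum. We prove that for $r>231$ the factor $v^{1-231/r}$ is NP-hard to achieve, and that some fixed power of $n$ is NP-hard to achieve even for $r=1$. Conversely, for every fixed $r$ we give a randomized polynomial-time algorithm with factor $O(v^{1-1/(18r+1)}\log^5 n)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best exponent of $v$ is therefore $1-\Theta(1/r)$. If arguments may also be constants, which can be generalized and are counted in $v$, then the factor $v^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$ with a single predicate of fixed arity.

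## 1 Motivation and Objectives

Anti-unification extracts from two program fragments a pattern of which both contain an instance. For the goals $\{p(X),q(X)\}$ and $\{p(A),p(B),q(B)\}$, one such pattern is $\{p(V),q(W)\}$ and another is $\{p(V),q(V)\}$. They retain the same symbols, but only the second records that each goal passes one value to both $p$ and $q$. Information of this kind matters when generalizations serve to compare programs, as in clone detection. Further applications are surveyed in [3].

Yernaux and Vanhoof [19], continuing their work on injective generalization [18], studied anti-unification for goals that are *sets* of atoms. They showed that a generalization retaining as many symbols as possible can be found in polynomial time. They also showed that minimizing its number of variables, which they call *dataflow optimization*, is NP-hard. Their reduction from Set Cover uses unary predicates and preserves the optimum, so together with [8] it gives a logarithmic lower bound on the approximation factor. To our knowledge no stronger bound has been published. This leaves room for a heuristic with a logarithmic guarantee. We show that, unless $\mathrm P=\mathrm{NP}$, no efficient heuristic comes close.

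The nearest problems in combinatorial optimization ask for a perfect matching [15] or a path [12] with few distinct edge labels, or for a light satisfying assignment of a monotone circuit [1]. For the last of these, Dinur and Safra [7] proved NP-hardness within $2^{\log^{1-o(1)}n}$. Polynomial lower bounds under Dense-vs-Random conjectures, and algorithms for bounded depth, can be found in [5]; see [10] for a recent account. Umans [17] obtained polynomial NP-hardness for circuits that are only promised to compute a monotone function. Our use of codes and expanding graphs is in the spirit of his work, and hashing was used to create gaps in monotone problems by Marx [14].

Flat goals raise two difficulties that these problems do not. Any two atoms with the same predicate may be paired, so a reduction cannot forbid a pairing. Moreover, the cost of a pairing is dictated by at most $r$ pairs of arguments. Our results show that these restrictions lower the exponent of approximability by $\Theta(1/r)$.

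The contributions are organized as follows. Section 2 restates dataflow optimization in terms of matchings. Section 3 creates a gap directly from Subset Sum, without the PCP theorem. Section 4 turns it into lower bounds for large arity, for unary predicates and for goals with constants. Section 5 gives the algorithm showing that the dependence on the arity has the right order. The algorithm is analyzed in that section, and the other proofs are in the Appendices.

## 2 Preliminaries

A *goal* is a finite set of atoms. It is *flat* if all arguments of its atoms are variables. Throughout, $G_1$ and $G_2$ are goals with no common variable, $n=|G_1|+|G_2|\ge2$, and $v$ is their total number of distinct variables. We write $[k]=\{1,\dots,k\}$.

**Definition 1** (after [19]). A goal $G$ is a *$\sqsubseteq$-common generalization* of $G_1$ and $G_2$ if for $i=1,2$ some substitution $\theta_i$ maps the atoms of $G$ to distinct atoms of $G_i$. It is a *$\preceq$-common generalization* if the $\theta_i$ can be chosen to map variables to variables. For either relation, an *lcg* is a common generalization with the most atoms. An *msg* is one with the largest *$\tau$-value*, which is the number of occurrences of atoms and non-variable terms.

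The word "distinct" is implicit in [19], whose algorithms use each atom at most once. Without it, $\{p(V_1),\dots,p(V_k)\}$ would generalize $\{p(X)\}$ for every $k$, and largest generalizations would not exist. The substitutions need not be injective on variables.

**Definition 2.** Let $G_1,G_2$ be flat. A *match* is a pair $u=(p(x_1,\dots,x_k),\,p(y_1,\dots,y_k))\in G_1\times G_2$. Its set of *variable pairs* is $P(u)=\{(x_i,y_i):i\in[k]\}$. A *matching* $M$ is a set of matches no two of which share an atom, and $P(M)=\bigcup_{u\in M}P(u)$. A match or matching is *$F$-available* if its variable pairs lie in the set $F$. We let $\Pi$ be the union of all sets $P(u)$, and $\mathrm{opt}$ the minimum of $|P(M)|$ over matchings of maximum cardinality.

A matching $M$ gives a common generalization $G(M)$ by writing one fresh variable for each pair in $P(M)$.

**Example 3.** In the example of Section 1, matching $q(X)$ with $q(B)$ and $p(X)$ with $p(A)$ uses the pairs $(X,B)$ and $(X,A)$. Matching $p(X)$ with $p(B)$ instead uses only $(X,B)$, so $\mathrm{opt}=1$.

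**Proposition 4.** *For flat goals and either relation, the msg's are the lcg's. They include $G(M)$ for every maximum matching $M$, and their least number of variables is $\mathrm{opt}$. Furthermore $|\Pi|\le v\cdot\mathrm{opt}$.*

On flat goals, the problems MSG-MIN and LCG-MIN of [19] thus coincide, for both relations. Every maximum matching, such as the one found by Algorithm 1 of [19], is a $v$-approximation.

## 3 Labelled Networks

Our reductions share an intermediate problem, in which one set of labels must open a path in each of many networks.

**Definition 5.** A *network* over a label set $\Lambda$ is a directed acyclic graph with in- and out-degrees at most 2. It has a *start* node with no incoming arc, and a non-empty set of other, *accepting*, nodes with no outgoing arc. Each node $x$ other than the start carries a list $\lambda_1(x),\dots,\lambda_\ell(x)$ of labels. An *accepting path* leads from the start to an accepting node.

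An instance of Subset Sum consists of non-negative integers $\omega_1,\dots,\omega_N$ and a target $\Omega$. After padding with zeros, we may assume that $\Omega$ and $\sum_j\omega_j$ are less than $2^N$.

**Lemma 6.** *Let $h\ge2592N^3$ be a power of two and $q=h^2$. From a Subset Sum instance one can build, in time polynomial in $h$, a set $\Lambda$ of $Nq^4$ labels and $h^{11}$ networks over $\Lambda$, each with $\ell=4$ and $O(Nh^{27}\log h)$ nodes, such that the following hold.*

1. *If the instance is solvable, there is a set of at most $Nq$ labels such that every network has an accepting path carrying only these labels.*
2. *If it is not, then for every $\rho:\Lambda\to[0,1]$ with $\sum_\lambda\rho(\lambda)\le q^2$, some network has a set $C$ of non-start nodes that meets every accepting path and satisfies*
$$\sum_{x\in C}\ \prod_{i=1}^4\rho(\lambda_i(x))\le\frac12 .$$

Each network reads a candidate solution bit by bit, and its labels are hash values of the prefix read so far. Two features of the lemma will be needed. The fixed exponent in the size of the networks leads to the rate $1/r$. Fractional weights $\rho$ make the unary case possible.

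We pass from paths to matchings by the usual splitting of vertices.

**Definition 7.** Given a network, replace each non-start node $x$ by a directed path with $2\ell+1$ arcs, whose $2i$-th arc is labelled $\lambda_i(x)$. Incoming arcs enter its first vertex and outgoing arcs leave its last. The last vertices of accepting nodes are *terminal*. The *graph of the network* is the following simple bipartite graph. It has a left vertex $y^+$ for each non-terminal $y$, and a right vertex $y^-$ for each $y$ other than the start. It has the edge $y^+y^-$ whenever both ends exist. For each arc $(y,z)$ it has the edge $y^+z^-$, which inherits the arc's label if there is one.

Call a matching of this graph *full* if it covers all left vertices.

**Lemma 8.** *The graph of a network has maximum degree at most 3, and no more left than right vertices. Its labelled edges are disjoint, and no unlabelled edge joins two of their ends. Every accepting path yields a full matching whose labelled edges are those of the nodes on the path. Every full matching contains all labelled edges of the nodes on some accepting path.*

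## 4 Lower Bounds for Dataflow Optimization

To encode such a graph, we take a fresh predicate and write one atom of $G_1$ per left vertex and one atom of $G_2$ per right vertex. Non-edges then become legitimate matches. To make them useless, we include many copies of the graph, with arguments chosen by hash functions. Across the copies, edges keep reusing a small set of variable pairs, while the pairs of a non-edge are spread uniformly. For any small set $F$ of pairs, some copy then has no $F$-available non-edge.

**Theorem 9.** *For every fixed $r>231$, it is NP-hard to approximate $\mathrm{opt}$ within a factor $v^{1-231/r}$ on flat goals of arity at most $r$.*

In particular, if the arity is unrestricted, the factor $v$ of Proposition 4 cannot be improved to $v^{1-\varepsilon}$ for any $\varepsilon>0$ unless $\mathrm P=\mathrm{NP}$.

With unary predicates, a single variable pair has to represent the label of an edge and also distinguish edges from non-edges. A polynomial gap survives nevertheless.

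**Theorem 10.** *There is a constant $c>0$ such that it is NP-hard to approximate $\mathrm{opt}$ within a factor $n^c$, and hence within $v^c$, on flat goals whose predicates are all unary.*

Under $\sqsubseteq$, constants offer a more direct way to exclude non-edges, because an msg must retain as many constants as it can.

**Theorem 11.** *Consider goals over one predicate of arity 161 whose arguments are variables or constants, and let $v$ count the distinct variables and constants. For every $\varepsilon>0$, it is NP-hard to approximate the least number of variables of a $\sqsubseteq$-msg within a factor $v^{1-\varepsilon}$.*

## 5 An Approximation Algorithm for Bounded Arity

We now show that on flat goals the loss of order $1/r$ in Theorem 9 is unavoidable. Fix $r\ge1$, and let $G_1,G_2$ be flat of arity at most $r$. The idea is that a sparse random set of variable pairs lets large groups of matches exchange partners.

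For matches $u=(A,B)$ and $u'=(A',B')$ of one predicate, put $u\bowtie u'=(A,B')$. A *weighting* $f$ assigns a non-negative number to each match of one predicate. Its *mass* is $|f|=\sum_uf(u)$.

**Definition 12.** Let $R\subseteq\Pi$. An *$R$-switch* is a pair $(\alpha,\beta)$ of weightings of equal mass such that
$$P(u\bowtie u')\subseteq R\cup P(u)\cup P(u')\qquad\text{whenever }\alpha(u)>0\text{ and }\beta(u')>0 .$$

**Example 13.** Let $u=(p(X,Y_1),p(A_1,B_1))$ and $u'=(p(X,Y_2),p(A_2,B_2))$. The match $u\bowtie u'$ needs $(X,A_2)$, which belongs to $P(u')$, and $(Y_1,B_2)$. Unit weights on $u$ and on $u'$ therefore form an $R$-switch if $(Y_1,B_2)\in R$.

For an integer $\kappa\ge1$, a *random colouring* chooses independent uniform colours $\mathrm{col}_k(X)\in[\kappa]$ for all positions $k\in[r]$ and variables $X$. It *selects* the pairs $(X,Y)\in\Pi$ with $\mathrm{col}_k(X)=\mathrm{col}_k(Y)$ for some $k$. Let $\mathcal R_t$ be the distribution of the set of pairs selected by at least one of $t$ independent colourings. This set has expected size at most $rt|\Pi|/\kappa$.

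**Lemma 14.** *Let $f$ be a fixed weighting, $R\sim\mathcal R_t$ and $H=t(10r\kappa^2)^{2r}$. There are weightings $\alpha_s,\beta_s$ for $0\le s\le H$, depending on the colourings, with $\sum_s\alpha_s=\sum_s\beta_s=f$, such that $(\alpha_s,\beta_s)$ is an $R$-switch for $s\ge1$, and*
$$\alpha_0=\beta_0,\qquad \mathbb E|\alpha_0|\le(3/4)^t|f| .$$

The proof combines the decomposition into spread pieces used in [9, 2] with the collision argument of the leftover hash lemma [13].

The algorithm enlarges a matching $M$ in phases. For a predicate $p$, let $D_p$ be the number of matches of $p$ that $M$ lacks compared with a maximum matching. Form a digraph whose *inner nodes* are the $p$-matches in $M$, whose *sources* are the uncovered $p$-atoms of $G_1$, and whose *sinks* are those of $G_2$. Each match $(A,B)$ of $p$ is an arc, possibly a loop, from the node containing $A$ to the node containing $B$.

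Under a weighting, the *load* of a node is the larger of its inflow and outflow. A *flow* is a weighting with all loads at most 1 and with inflow equal to outflow at inner nodes. Its mass is at most $n$. Its *value* is the total outflow of the sources. By flow integrality, a flow of value $d$ on $F$-available matches yields at least $d$ disjoint augmenting paths for $M$ whose new matches are $F$-available.

For $R\subseteq\Pi$, the linear program $\mathrm{LP}(M,R)$ has a variable $z_e\in[0,1]$ for each $e\in\Pi$. For each predicate $p$ it asks for a flow $f_p$ of value $D_p/2$ and mass at most $HD_p$. It minimizes $\sum_{e\notin R}z_e$ subject to
$$\sum_{u:\ e\in P(u)}f_p(u)\le HD_p\,z_e ,\tag{1}$$
$$\sum_{u\text{ containing }A:\ e\in P(u)}f_p(u)\le z_e\tag{2}$$
for all $p$, all $e\in\Pi$ and all $p$-atoms $A$ of either goal. The program is always feasible: take $z\equiv1$ and put weight $1/2$ on $D_p$ disjoint source–sink arcs. We round it by a threshold and random sampling, a combination familiar from spanner algorithms [6].

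Set $\kappa=\lceil v^{1/(18r+1)}\rceil$ and $T=\lceil8\ln(10n)\rceil$. Let $t$ be least with $(3/4)^t\le1/(20Tn^2)$, let $H$ be as in Lemma 14, and put
$$\gamma=\frac1{64H^2},\qquad L=\frac{2r\kappa^{2r}}{\gamma^2}.$$

> **Algorithm 1.** Computing an msg with few variables
>
> 1. Set $F\leftarrow\emptyset$ and $M\leftarrow\emptyset$.
> 2. Repeat $T$ times, with fresh random choices:
>    - Draw $R\sim\mathcal R_t$ and solve $\mathrm{LP}(M,R)$.
>    - Draw $R'\sim\mathcal R_t$. Put each $e\in\Pi$ into $R''$ independently with probability $1/\kappa$.
>    - Set $F\leftarrow F\cup R'\cup R''\cup\{e:z_e\ge1/L\}$.
>    - Let $M$ be a largest $F$-available matching.
> 3. Extend $M$ to a maximum matching and return $G(M)$.

**Theorem 15.** *For fixed $r$ and flat goals of arity at most $r$, Algorithm 1 returns an msg in polynomial time. With probability at least $2/3$, its number of variables is $O\big(v^{1-1/(18r+1)}\log^5n\big)\cdot\mathrm{opt}$.*

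*Proof.* The algorithm solves $T$ linear programs and matching problems of polynomial size, and its output is an msg by Proposition 4. Let $M^*$ be an optimal maximum matching. In Steps 1–3 we fix a phase, the current $M$, and a predicate $p$ with $D=D_p\ge1$. Predicates with $D_p=0$ take the zero flow.

*Step 1: rerouting a flow through switches.* Let $f$ be a flow, decomposed as in Lemma 14. We define a weighted multigraph on the vertices $0,\dots,H$, an origin and a destination. Its arcs are called *links*, and each belongs to a node.

- Let $x$ be an inner node of positive load. For each match $u$ entering $x$, each match $u'$ leaving $x$, and all $s,s'$, there is a link $(s,u,u',s')$ from $s$ to $s'$ of weight $\beta_s(u)\alpha_{s'}(u')/\mathrm{load}(x)$.
- For each match $u'$ leaving a source and each $s'$, there is a link $(u',s')$ from the origin to $s'$ of weight $\alpha_{s'}(u')$.
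- For each match $u$ entering a sink and each $s$, there is a link $(s,u)$ from $s$ to the destination of weight $\beta_s(u)$.

Links of weight zero are dropped. The weight entering $s$ is $|\alpha_s|$, and the weight leaving it is $|\beta_s|=|\alpha_s|$. The weight leaving the origin is the value of $f$. The links of a node $x$ weigh $\mathrm{load}(x)$ in total. The links mentioning a match $u$ weigh at most $2f(u)$, so all links together weigh at most $2|f|$.

Consider an origin–destination path that avoids vertex 0. For consecutive links $(\dots,u,s)$ and $(s,u',\dots)$, the match $u\bowtie u'$ is an arc from the node of the first link to the node of the second. The path thus gives a source–sink walk that visits the nodes of its links in order. By Definition 12, this walk needs only the pairs of the matches mentioned by its links and the pairs of the random set defining the switches.

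*Step 2: the program has a cheap solution.* The symmetric difference of $M$ and $M^*$ contains $D$ disjoint augmenting paths for $p$. They form a flow of value $D$ supported on $M^*$. Apply Step 1 to this flow and the set $R$. By Markov's inequality, $|\alpha_0|\le1/2$ except with probability at most $2n(3/4)^t\le1/(10Tn)$.

Assume $|\alpha_0|\le1/2$. Decompose the link weights into cycles and simple origin–destination paths, and discard the cycles and the paths through 0. The remaining paths weigh at least $D-1/2\ge D/2$. Each visits at most $H$ switches, so its walk has at most $H$ arcs. After scaling down, the walks form a flow of value $D/2$ and mass at most $HD$ on $(P(M^*)\cup R)$-available matches. This flow satisfies (1) and (2) when $z$ is the indicator of $P(M^*)\cup R$.

By a union bound over predicates and phases, with probability at least $9/10$ all $T$ programs have optimum at most $\mathrm{opt}$.

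*Step 3: rounding makes progress.* Now apply Step 1 to the flow $f_p$ returned by the program and the set $R'$, which is independent of it. Call a pair $e$ *light* if $z_e<1/L$. For a link $w$, let $g_w$ be its weight and $E_w$ the set of light pairs in the matches it mentions. Then $|E_w|\le2r$. Give $w$ the new weight $g_w\xi_w$, where $\xi_w=\kappa^{|E_w|}$ if $E_w\subseteq R''$ and $\xi_w=0$ otherwise.

Over the choice of $R''$ we have $\mathbb E\xi_w=1$ and $\mathbb E[\xi_w\xi_{w'}]=\kappa^{|E_w\cap E_{w'}|}$. Let $W$ be a set of links in which each light pair occurs in links of total weight at most $\zeta$. Only links sharing a light pair are correlated, so
$$\mathrm{Var}\Big(\sum_{w\in W}g_w\xi_w\Big)\le2r\kappa^{2r}\,\zeta\sum_{w\in W}g_w=\gamma^2L\,\zeta\sum_{w\in W}g_w .\tag{3}$$

The new weight leaving the origin has expectation $D/2$. Decompose the new weights into cycles and paths, where each path leads from a vertex with surplus outflow to one with surplus inflow. Keep the paths starting at the origin, and make three deletions.

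- Delete the paths that visit 0. Their expected weight is at most $\mathbb E|\alpha_0|\le n(3/4)^t\le D/16$.
- Delete the paths that end at some $s\ge1$. For any $W$, the total weight is at most $2HD$, and by (1) we may take $\zeta=2HD/L$. By (3), the new weight of $W$ has standard deviation at most $2\gamma HD$. Hence the expected absolute difference between inflow and outflow at $s$ is at most $4\gamma HD$. The expected loss over all $s$ is at most $4\gamma H^2D=D/16$.
- Reduce path weights until the links of each node carry weight at most 2. Let $Z_x$ be the total new weight of the links of $x$. By (2) we may take $\zeta=2/L$ for these links, so $\mathrm{Var}\,Z_x\le2\gamma^2\mathrm{load}(x)$. Since $\mathbb EZ_x\le1$, we have $\max(Z_x-2,0)\le(Z_x-\mathbb EZ_x)^2$. The expected loss is at most $2\gamma^2\cdot2HD\le D/16$.

The surviving paths reach the destination and have expected weight at least $D/4$. Their walks use only pairs that are not light or lie in $R'\cup R''$, and all these pairs are in the updated $F$. Halving the weights gives a flow on $F$-available matches of expected value at least $D/8$. Each phase therefore multiplies the expectation of $\sum_pD_p$ by at most $7/8$.

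*Step 4: conclusion.* After $T$ phases this expectation is at most $ne^{-T/8}\le1/10$. With probability at least $9/10$, the matching $M$ is thus already maximum, and the output has at most $|F|$ variables. By Markov's inequality, with probability at least $9/10$ the sets $R,R',R''$ of all phases have total size at most $10T(2rt+1)|\Pi|/\kappa$. In the event of Step 2, each phase has at most $L\cdot\mathrm{opt}$ pairs outside $R$ that are not light.

All three events hold with probability at least $7/10$. Proposition 4 then gives
$$|F|\le\big(10T(2rt+1)\,v/\kappa+TL\big)\cdot\mathrm{opt}.$$
Since $t,T=O(\log n)$ and $L=O(t^4\kappa^{18r})$, the choice of $\kappa$ yields the stated bound. ∎

For the relation $\preceq$, Theorem 15 extends to arbitrary goals with at most $r$ variable occurrences per atom. It suffices to treat each atom with its variables erased as a predicate symbol. For $\sqsubseteq$-msg's, Theorem 11 excludes an extension to goals with constants unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

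Let $\vartheta_r$ be the infimum of the $\vartheta\ge0$ for which a randomized polynomial-time algorithm achieves the factor $v^\vartheta(\log n)^{O(1)}$ on flat goals of arity at most $r$. In our reductions, $n$ is polynomial in $h$ and the gap is at least a positive power of $h$. Logarithmic factors are therefore negligible, and Theorems 9, 10 and 15 combine as follows.

**Corollary 16.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every $r\ge1$,*
$$\max\Big(c,\ 1-\frac{231}r\Big)\ \le\ \vartheta_r\ \le\ 1-\frac1{18r+1}.$$

## 6 Conclusions and Future Work

Dataflow optimization is much harder to approximate than its connection with Set Cover suggests. Under the stated complexity assumptions, a polynomial loss is unavoidable even for unary predicates. For flat goals of arity $r$, the most that can be saved on the trivial factor $v$ is $v^{\Theta(1/r)}$, up to logarithmic factors.

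We have not optimized the constants in Corollary 16, and we do not know the exact value of any $\vartheta_r$. Algorithm 1 shows that the lower bound has the right order, but its constants make it impractical. Finally, Theorems 9 and 10 use a number of predicate symbols that grows with the input, as does the reduction in [19]. Our results do not settle the case of flat goals over a fixed finite vocabulary.

## A Proof of Proposition 4

A common generalization $G$ of flat goals is flat. Its $\tau$-value is therefore $|G|$, and the two relations agree. The set $M=\{(A\theta_1,A\theta_2):A\in G\}$ is a matching of size $|G|$, and $V\mapsto(V\theta_1,V\theta_2)$ maps the variables of $G$ onto $P(M)$. Conversely, $G(M)$ has $|M|$ atoms and $|P(M)|$ variables. This proves the statements about msg's.

Let $M^*$ be optimal. For each predicate, $M^*$ covers all its atoms in at least one of the two goals. So every pair in $\Pi$ shares a component with some pair in $P(M^*)$. A given pair shares a component with at most $v$ pairs, and hence $|\Pi|\le v\cdot\mathrm{opt}$. ∎

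## B Proof of Lemma 6

Compute an irreducible polynomial $E\in\mathbb F_q[Y]$ of degree $N$. In characteristic 2 this takes deterministic polynomial time [16]. For a polynomial $f$ of degree less than $N$ and $y\in\mathbb F_q$, put
$$\Gamma_y(f)=\big(f(y),\ (f^h\bmod E)(y),\ (f^{h^2}\bmod E)(y)\big)\in\mathbb F_q^3 .$$
By [11, Theorem 3.3], every set $S$ of at most $h^3$ such polynomials satisfies
$$\big|\{(y,\Gamma_y(f)):f\in S,\ y\in\mathbb F_q\}\big|\ \ge\ \big(q-3(N-1)(h-1)\big)|S|\ \ge\ (q-3Nh)|S| .\tag{4}$$
Since $h$ is a power of the characteristic, $\Gamma_y$ is additive, as observed in [4]. We identify a word $w\in\{0,1\}^j$, $j\le N$, with the polynomial $\sum_iw_iY^{i-1}$.

**Construction.** Let $\Lambda=[N]\times\mathbb F_q\times\mathbb F_q^3$. There is one network for each choice of $y_1,\dots,y_4\in\mathbb F_q$ and of a prime $\pi$ among the first $h^3$ primes. Its nodes are the tuples $(j,z_1,\dots,z_4,\sigma)$ with $0\le j\le N$, $z_i\in\mathbb F_q^3$ and $\sigma\in\mathbb Z_\pi$.

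For each bit $b$, an arc leads from each node of layer $j-1$ to layer $j$, adding $b\,\Gamma_{y_i}(Y^{j-1})$ to each $z_i$ and $b\,\omega_j$ to $\sigma$. These maps are bijections, so in- and out-degrees are at most 2. The start is the zero tuple. A node is accepting if $j=N$ and $\sigma\equiv\Omega\pmod\pi$. We discard the other nodes of layer 0, and give a node of layer $j\ge1$ the labels $(j,y_i,z_i)$ for $i\in[4]$. The size bounds follow from $\pi=O(h^3\log h)$.

By additivity, reading a word $w$ of length $j$ from the start leads to the node
$$x(w)=\Big(j,\ \Gamma_{y_1}(w),\dots,\Gamma_{y_4}(w),\ \sum_iw_i\omega_i\Big).$$

**Part 1.** Let $w$ be a solution, and take the $Nq$ labels $(j,y,\Gamma_y(w_1\cdots w_j))$. In every network, reading $w$ gives an accepting path that carries only these labels.

**Part 2.** For a word $w$ of length $j\ge1$, let
$$\eta(w)=\frac1q\sum_y\rho(j,y,\Gamma_y(w)).$$
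Call $w$ *heavy* if $\eta(w)\ge6N/h$. The empty word is heavy by convention. Let $\rho_j$ be the total weight of the labels with first component $j$.

Let $S$ be a set of at most $h^3$ heavy words of length $j\ge1$. The $q|S|$ terms $\rho(j,y,\Gamma_y(w))$ with $w\in S$ sum to at least $6Nh|S|$. By (4), removing repeated labels removes at most $3Nh|S|$ terms, each at most 1. Hence $\rho_j\ge3Nh|S|$.

As $\rho_j\le h^4$, the case $|S|=h^3$ is impossible. The inequality therefore applies to the set of all heavy words of length $j$. Summing over $j$, the number of heavy words is at most $1+h^3/(3N)\le h^3/(2N)$.

For a word $w$ of length $N$, the integer $\sum_iw_i\omega_i-\Omega$ is non-zero and less than $2^N$ in absolute value. It has fewer than $N$ prime divisors. So at most $h^3/2$ primes accept a heavy word, and we fix a prime $\pi$ from our list that accepts none.

Call a word a *border word* if it is not heavy but becomes heavy when its last bit is removed. There are at most $h^3/N$ border words. Every accepted word is non-heavy and so has a border prefix. Hence $C=\{x(w):w\text{ a border word}\}$ meets every accepting path, for every choice of $y_1,\dots,y_4$.

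The set of border words does not depend on that choice. For independent uniform $y_1,\dots,y_4$ we obtain
$$\mathbb E\sum_{x\in C}\prod_{i=1}^4\rho(\lambda_i(x))\ \le\sum_{w\text{ border}}\eta(w)^4\ \le\ \frac{h^3}N\Big(\frac{6N}h\Big)^4=\frac{1296N^3}h\ \le\ \frac12 .$$
Some choice attains at most the expectation. ∎

## C Proof of Lemma 8

The degree bound follows from the degrees of the network. The right side omits one vertex and the left side omits at least one. If $y^+z^-$ is labelled, the only other neighbour of $y^+$ is $y^-$. This vertex lies on no labelled edge, because the arc entering $y$ is unlabelled. Labelled arcs have no common vertex, so the claim about labelled edges follows.

Given an accepting path, match along the arcs of its subdivision and use $y^+y^-$ for all other non-terminal vertices $y$.

Conversely, a full matching joins the start to $y^-$ for some successor $y$. If $y$ is not terminal, then $y^+$ cannot use $y^-$ and must be matched along an arc leaving $y$. By acyclicity, repeating this traces a path to a terminal vertex. That path traverses all labelled arcs of the nodes it visits. ∎

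## D Proof of Theorem 9

Let $k=\lfloor(r-29)/7\rfloor$. Since $r>231$,
$$\frac{28}k\le\frac{196}{r-35}<\frac{231}r .$$
Fix a small constant $\delta>0$. Apply Lemma 6 with $h$ polynomial in $N$, sufficiently large, and such that $N\le q^\delta$.

**Compressing the labels.** We use [11, Theorem 1.3]. For constant $\delta>0$ and $K\le|\Lambda|$, it gives a polynomial-time constructible bipartite graph with left side $\Lambda$, left degree $d=(\log|\Lambda|)^{O(1)}$ and at most $d^2K^{1+\delta}$ right vertices. Every set $S$ of at most $K$ left vertices has at least $d|S|/2$ neighbours.

Take $K=q^2$ and let $m$ be the least power of two with $m\ge dq^{1+\delta}$. Identify the right vertices with elements of $\mathbb F_m^2$. Replace every label in the networks by its $d$ neighbours, so that $\ell=4d$, and form the graphs of Definition 7. Each has $O(dNh^{27}\log h)$ vertices, which is fewer than $q^{14}$.

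The goals will use the variables $X_\mu$ and $Y_\mu$ for $\mu\in\mathbb F_m\cup\{*\}$. We identify the edge label $(\mu,\nu)$ with the pair $(X_\mu,Y_\nu)$. Two facts follow.

- **(Y)** If the instance is solvable, some set of at most $dNq\le m$ pairs contains the labels of a full matching of every graph.
- **(N)** If it is not and $|F|<q^2/2$, then some graph has no full matching with all its labels in $F$.

Fact (Y) is Lemma 6(1) with Lemma 8. For (N), fewer than $q^2$ original labels have all their neighbours in $F$, since $q^2$ labels have at least $q^2/2$ neighbours. Apply Lemma 6(2) to the indicator of these labels. Every product in the sum must vanish, so every accepting path of the resulting network carries a pair outside $F$. Lemma 8 gives (N).

**The goals.** In each graph, give the vertices distinct non-zero names in $\mathbb F_m^{14}$. A left vertex shares a neighbour with at most six others. We can therefore colour the left vertices greedily with 7 colours so that the neighbours of any right vertex get different colours. For a right vertex $b$, let $\mathrm{key}_i(b)$ be the name of its neighbour of colour $i$, or $0$ if there is none.

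For each graph and each tuple $(g_1,\dots,g_k)$ of affine maps $\mathbb F_m^{14}\to\mathbb F_m$, introduce a predicate of arity $7k+29\le r$. It has one atom in $G_1$ for each left vertex $a$ and one in $G_2$ for each right vertex $b$, with these arguments.

| Position | Atom of $a$ | Atom of $b$ |
|---|---|---|
| $(i,j)\in[7]\times[k]$ | $X_{g_j(\mathrm{name}(a))}$ if $a$ has colour $i$, else $X_*$ | $Y_{g_j(\mathrm{key}_i(b))}$ |
| label | $X_\mu$ if $a$ is on an edge labelled $(\mu,\nu)$, else $X_*$ | $Y_\nu$ if $b$ is on an edge labelled $(\mu,\nu)$, else $Y_*$ |
| left name, $j\in[14]$ | $X_{\mathrm{name}(a)_j}$ | $Y_*$ |
| right name, $j\in[14]$ | $X_*$ | $Y_{\mathrm{name}(b)_j}$ |

There are $h^{11}m^{15k}$ predicates, so the construction is polynomial. The name positions give distinct vertices distinct atoms. By Lemma 8, a matching of the goals is maximum exactly when it covers $G_1$.

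**Solvable instances.** Let $F_0$ consist of the $3m+1$ pairs whose indices are equal or include $*$. An edge $ab$ uses only pairs of $F_0$, apart from its label if it has one. At the positions $(i,j)$ this follows from the definition of the keys. At the label position it follows from Lemma 8. By (Y), $\mathrm{opt}\le4m+1$.

**Unsolvable instances.** Suppose that $M$ covers $G_1$ and that $F=P(M)$ has size less than $q^{2-28/k}/2$. Take the graph given by (N), and choose $g_1,\dots,g_k$ independently and uniformly.

Let $ab$ be a non-edge, where $a$ has colour $i$. Then $\mathrm{name}(a)\ne\mathrm{key}_i(b)$. The pairs at positions $(i,1),\dots,(i,k)$ are therefore independent, and each is uniform on $m^2$ values. They all lie in $F$ with probability at most $(|F|/m^2)^k<q^{-28}$.

There are fewer than $q^{28}$ non-edges, so for some tuple no non-edge is $F$-available. On the corresponding predicate, $M$ is a full matching of the graph with all its labels in $F$. This contradicts (N). Hence $\mathrm{opt}\ge q^{2-28/k}/2$.

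Finally, $m=q^{1+\delta+o(1)}$ and $v\le2m+2$. The ratio between the two cases is $q^{1-28/k-\delta-o(1)}$. For small enough $\delta$ and large $q$, it exceeds $(2m+2)^{1-231/r}$. ∎

## E Proof of Theorem 10

Apply Lemma 6 with the least admissible $h$, and form the graphs of the networks with $\ell=4$. Let $Z$ be their total number of vertices and edges. Let $Q$ be the least power of two with $Q\ge8Z^2q^2$.

**The goals.** Give each vertex an ordered list of six distinct *cells*, as follows. Each unlabelled edge creates two cells, shared by its two ends. Each labelled edge creates one cell, which comes first in the lists of both ends. Private cells fill the remaining places. This is possible by Lemma 8. Two vertices share a cell only if they are adjacent. Identify the at most $6Z$ cells with distinct elements of $\mathbb F_Q$.

The *tag* of a vertex is the label of its labelled edge, or $*$ if it has none. Let $g$ be a polynomial of degree less than 44 over $\mathbb F_Q$. For a vertex $a$, let $g(a)\in\mathbb F_Q^6$ list the values of $g$ on its cells. Assign to a left vertex $a$ the variable $X_{\mathrm{tag}(a),g(a)}$, and to a right vertex $b$ the variable $Y_{\mathrm{tag}(b),g(b)}$. Call $g$ *proper* for a graph if distinct vertices of that graph get distinct variables.

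For each graph and each proper $g$, introduce a unary predicate. Apply it in $G_1$ to the variables of the left vertices, and in $G_2$ to those of the right vertices. Again, the maximum matchings are those covering $G_1$.

For $\lambda\in\Lambda$ put
$$\Pi_\lambda=\{(X_{\lambda,z},Y_{\lambda,z'}):z,z'\in\mathbb F_Q^6,\ z_1=z'_1\}.$$
These sets are disjoint and have size $Q^{11}$. An edge labelled $\lambda$ always produces a pair in $\Pi_\lambda$.

**Solvable instances.** The ends of an unlabelled edge have 10 cells together, so this edge produces at most $Q^{10}$ pairs as $g$ varies. All unlabelled edges together produce at most $ZQ^{10}\le Q^{11}$ pairs. Lemmas 6(1) and 8 give $\mathrm{opt}\le(Nq+1)Q^{11}$.

**Unsolvable instances.** Suppose that $M$ covers $G_1$ and that $F=P(M)$ has size at most $q^2Q^{11}$. Apply Lemma 6(2) to $\rho(\lambda)=|F\cap\Pi_\lambda|/Q^{11}$, obtaining a network and a set $C$. Choose $g$ uniformly. Its values on any 44 distinct cells are independent and uniform. We bound three events in the graph of this network.

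- *The polynomial is not proper.* Vertices on the same side share no cell, so this has probability at most $Z^2/Q^6\le1/8$.
- *Some non-edge has its pair in $F$.* A non-edge involves 12 distinct cells, so its pair is uniform on $Q^{12}$ values. The probability is at most $Z^2q^2/Q\le1/8$.
- *For some $x\in C$, all four labelled edges of $x$ have their pairs in $F$.* By Lemma 8, these four edges involve 44 distinct cells. Their pairs are thus independent and uniform on the sets $\Pi_{\lambda_i(x)}$. By the choice of $C$, the probability is at most $1/2$.

Some $g$ avoids all three events. It is proper, so it defines a predicate. On this predicate $M$ uses only edges, and hence is a full matching. By Lemma 8 it contains the four labelled edges of some node of $C$, a contradiction. So $\mathrm{opt}>q^2Q^{11}$.

The ratio between the two cases exceeds $q^2/(Nq+1)\ge h$. The running time and the number $n$ of atoms are bounded by fixed powers of $h$. Therefore $h\ge n^c\ge v^c$ for an absolute constant $c>0$. ∎

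## F Proof of Theorem 11

Take the graphs, colours and edge labels of Appendix D. If one of the graphs has no full matching, the Subset Sum instance is unsolvable by (Y), and we can detect this in polynomial time. So assume that each has one.

The disjoint union of the graphs has fewer than $h^{11}q^{14}<m^{20}$ vertices. Give them distinct non-zero names in $\mathbb F_m^{20}$, define keys as before, and regard the elements of $\mathbb F_m$ as constants.

We use one predicate with $7\cdot20+1+20=161$ positions, and one atom per vertex. The first 140 positions form seven blocks. In block $i$, a left vertex of colour $i$ spells its name in constants, and every other left vertex has $X_*$ throughout. A right vertex $b$ spells $\mathrm{key}_i(b)$ in constants. The label position and 20 right-name positions are filled as in Appendix D. Distinct vertices get distinct atoms.

A common generalization of the atoms of $a$ and $b$ retains at most 20 constants. It can retain 20 exactly when $ab$ is an edge. A full matching exists, so the $\sqsubseteq$-msg's have $\tau$-value $21|G_1|$. Every msg thus pairs the atoms along a full matching, and every full matching gives an msg.

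Suppose that the instance is solvable. Take the matching from (Y), and write one variable for each pair of unequal arguments. Apart from at most $m$ labels, all these pairs contain $X_*$ or $Y_*$. The resulting msg has $O(m)$ variables.

Suppose that it is not. Distinct labels in the matching require distinct variables, so by (N) every msg has at least $q^2/2$ variables.

Here $v\le3m+2$ and $m=q^{1+\delta+o(1)}$. For small enough $\delta$ and large $q$, the ratio $q^{1-\delta-o(1)}$ exceeds $v^{1-\varepsilon}$. ∎
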